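# The order of growth of series-parallel slowdown

Claude

*Autonomous unpublished manuscript*

## Abstract

Making an activity network series-parallel by adding precedence constraints can increase its makespan. We bound this slowdown, assuming enough processors and no separate overheads. When the constraints are chosen before the workload is known, the worst case over networks with $n$ activities is $\Theta(\sqrt n)$. For neighbour synchronisation networks of any fixed degree at least three it is $\mu\,2^{-\Theta(\sqrt{\log\mu})}$, where $\mu$ is the smaller of depth and width. When the workload is known, the best bound valid for all networks lies between $3$ and $3.72$. So the factor of two fails even for known workloads, and the $4/3$ conjecture of Salamon and Galpin is false. For rational durations, slowdown below $3.72$ can be achieved in polynomial time.

## 1 Introduction

A parallel computation consists of activities, some of which must wait for others. Nested parallel loops and fork-join blocks can express these dependencies only when they form a series-parallel (SP) network. Any other computation acquires extra constraints when it is written with such constructs. The *slowdown* is the factor by which these constraints lengthen its execution.

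Van Gemund [12] conjectured that each network has an SP extension whose slowdown is at most two under all workloads. Salamon and Galpin [8, Theorem 2] refuted this with a neighbour synchronisation (NS) network of 24 activities, for which their proof forces slowdown arbitrarily close to three. They remark, without giving a rate, that larger NS networks force unbounded slowdown. Their later paper [9] also reports unbounded slowdown. For known workloads they conjecture a bound of $4/3$, verify it for up to six activities, and place the associated optimisation problem in exp-APX [8].

González-Escribano, van Gemund and Cardeñoso-Payo [6] study the performance effects of SP structure. Dinh, Simhadri and Tang [4] discuss the cost of artificial dependencies in particular recursive algorithms, such as a logarithmic factor for longest common subsequence. Our concern is the best possible SP extension of a network.

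We determine the worst-case workload-independent slowdown to within a constant factor: for $n$ activities it lies between $\lfloor\sqrt{n/8}\rfloor$ and $\sqrt{2n}$ (Theorem 1). NS networks of fixed degree at least three come close to this order but do not reach it (Theorem 2). We also strengthen the theorem of Salamon and Galpin by exchanging its quantifiers. Their workload depends on the extension, whereas we give a network and a single workload under which every SP extension has slowdown greater than $3-\epsilon$. With a known workload, slowdown below $3.72$ is always possible (Theorem 3).

An example and the definitions come first. The three theorems then have a section each, and we close with their consequences and some open questions.

## 2 Motivating example

Consider aligning two sequences of length $m$ under a general gap penalty. Activity $(x,y)$ finds the best alignment that ends by matching position $x$ of the first sequence with position $y$ of the second. It needs the results of the activities $(x',y')$ with $x'<x$ and $y'<y$. Activities with equal $x$ are therefore independent, and so are those with equal $y$.

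A natural program has a sequential loop over $x$ around a parallel loop over $y$. Suppose the activities with one particular value of $y$ take time $C\gg m$, and all others take unit time. The inherent constraints allow completion by time $C+m-1$, but the program takes time $mC$. Exchanging the loops leaves the program open to the same delay at one value of $x$.

We will see that no rearrangement removes the problem. Every SP extension of this network has worst-case slowdown at least $m/3$.

## 3 Background

We use the model of [8]. Logarithms are to base two.

**Definition 1.** An *activity network* $G$ is a finite nonempty set $V$ with a strict partial order $<$. A *workload* is a function $t:V\to(0,\infty)$. The *makespan* $T(G,t)$ is the largest total duration of a chain. The *depth* and *width* are the largest sizes of a chain and of an antichain. An *extension* $H$ of $G$ is a partial order on $V$ containing that of $G$, and its *slowdown* is $T(H,t)/T(G,t)$.

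**Definition 2.** A network is *series-parallel* if it can be built from single activities by two operations on disjoint networks. Parallel composition adds no constraints. Series composition puts all of the first network before all of the second.

Four activities $(a,b,c,d)$ *form an N* if $a<c$, $a<d$ and $b<d$ are the only relations among them. A network is SP if and only if no four of its activities form an N [11]. In particular, induced subnetworks of SP networks are SP. When an extension $H$ is under discussion, $a\parallel b$ means that $a$ and $b$ are distinct and incomparable in $H$.

**Definition 3.** The *workload-independent slowdown* of $G$ is
$$\sigma(G)=\min_H\ \sup_t\ \frac{T(H,t)}{T(G,t)},$$
where $H$ ranges over the SP extensions of $G$. A set is *serialised* by $H$ if it is an antichain in $G$ and a chain in $H$.

Salamon and Galpin obtain their counterexample from a serialised set of size three. Such sets in fact determine the slowdown exactly.

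**Proposition 1.** *For any extension $H$ of $G$, the supremum of $T(H,t)/T(G,t)$ over all workloads is the largest size $s$ of a serialised set.*

*Proof.* Give duration $1$ to the members of a largest serialised set and duration $\epsilon$ to all other activities. The slowdown is at least $s/(1+|V|\epsilon)$, which tends to $s$ as $\epsilon\to0$.

Conversely, a chain of $H$ induces a subnetwork of $G$ of width at most $s$. By Dilworth's theorem [3], it is a union of at most $s$ chains of $G$. Its duration is therefore at most $sT(G,t)$. ∎

It follows that $\sigma(G')\le\sigma(G)$ whenever $G'$ is an induced subnetwork of $G$.

## 4 Bounding SP slowdown

The *strict grid* $sg(p,q)$ has activities $(x,y)$ with $1\le x\le p$ and $1\le y\le q$. Here $(x,y)<(x',y')$ when $x<x'$ and $y<y'$. Its $p$ columns (fixed $x$) and $q$ rows (fixed $y$) are antichains. The network of Section 2 is $sg(m,m)$.

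**Theorem 1.**

1. *For all $p,q\ge1$, we have $\sigma(sg(p,q))\ge pq/(2p+q)$.*
2. *Every network $G$ with $n$ activities has $\sigma(G)\le\sqrt{2n}$, and an extension meeting this bound can be found in polynomial time.*

*Hence the maximum of $\sigma(G)$ over networks with $n$ activities lies between $\lfloor\sqrt{n/8}\rfloor$ and $\sqrt{2n}$.*

We use one lemma for each part. The first discards extreme elements and finds a forbidden pattern among the rest, a style of counting familiar from the extremal theory of 0–1 matrices [5].

**Lemma 1.** *Let $H$ be an SP extension of $sg(p,q)$. The activities can be covered by chains of $H$, two within each column and one within each row.*

*Proof.* Let $A$ consist of the activities that are comparable in $H$ with every lower activity (smaller $y$) of their column. Let $B$ consist of those comparable with every higher activity of their column. Each of $A$ and $B$ meets every column in a chain of $H$, possibly empty.

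It remains to show that the activities of a row outside $A\cup B$ form a chain. Suppose $b=(x,y)$ and $c=(x',y)$ are two of them, with $x<x'$ and $b\parallel c$. Since $b\notin A$, there is $a=(x,y_1)$ with $y_1<y$ and $a\parallel b$. Since $c\notin B$, there is $d=(x',y_2)$ with $y_2>y$ and $c\parallel d$.

The relations $a<c$, $a<d$ and $b<d$ hold in the strict grid, and hence in $H$. So $(a,b,c,d)$ form an N in $H$, a contradiction. ∎

**Lemma 2.** *Suppose the activities of $G$ are partitioned into a set $U$ of depth at most $i$ and a set $R$ of width at most $j$. Then $\sigma(G)\le i+j$.*

*Proof.* Let $\lambda(a)$ be the largest number of members of $U$ in a chain ending at $a$. Give $a$ the label $2\lambda(a)$ if $a\in U$, and $2\lambda(a)+1$ if $a\in R$. If $a<b$, then the label of $b$ is at least that of $a$, and is strictly larger when $b\in U$.

Compose the activities with each even label in parallel. Arrange those with each odd label in a chain consistent with $G$. Composing these classes in series, in order of label, gives an SP extension.

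There are at most $i$ even labels, so a serialised set has at most $i$ members in $U$. Being an antichain of $G$, it has at most $j$ members in $R$. Now apply Proposition 1. ∎

*Proof (of Theorem 1).* The $2p+q$ chains of Lemma 1 are serialised sets, and they cover $pq$ activities. This proves the first part. In particular, $sg(2k,4k)$ has $8k^2$ activities and $\sigma\ge k$. Adding isolated activities gives the stated lower bound for every $n$.

For the second part we use the greedy argument known from partitioning permutations into monotone subsequences [2]. Choose $k$ with
$$k(k+1)/2\le n<(k+1)(k+2)/2.$$
Remove maximum antichains one at a time. Stop as soon as, after $i\ge0$ removals, the remainder has width at most $k-i$. This happens for some $i\le k$, since otherwise we would remove at least $(k+1)+k+\dots+1>n$ activities.

The removed activities have depth at most $i$, so Lemma 2 gives $\sigma(G)\le k\le\sqrt{2n}$. Maximum antichains can be found by bipartite matching, so the construction takes polynomial time. ∎

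Choosing the extension at random does not avoid the lower bound. Select one column or row, each column having probability $2/(2p+q)$ and each row $1/(2p+q)$. Give its activities duration $1$ and all others duration $\epsilon$. By Lemma 1, every SP extension has expected slowdown at least $pq/((2p+q)(1+pq\epsilon))$ under this one distribution of workloads.

## 5 Bounding NS slowdown

We now return to the family used by Salamon and Galpin. Put $r=\lfloor(\Delta-1)/2\rfloor$ and $r'=\lceil(\Delta-1)/2\rceil$. The network $ns(d,w,\Delta)$, of degree $\Delta$, has activities $a_{i,j}$ for $1\le i\le d$ and $1\le j\le w$. Its order is generated by the constraints $a_{i,j}<a_{i+1,l}$ for $-r\le l-j\le r'$.

**Theorem 2.** *Fix $\Delta\ge3$. There are constants $c,C>0$ such that, whenever $\mu=\min\{d,w\}$ is sufficiently large,*
$$\mu\,2^{-C\sqrt{\log\mu}}\ \le\ \sigma(ns(d,w,\Delta))\ \le\ \mu\,2^{-c\sqrt{\log\mu}}.$$

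Throughout this section, $\mathbb Z^2$ is ordered by
$$(x,y)\le(x',y')\iff x\le x'\text{ and }y\ge y'.$$
An antichain is then a set that increases strictly in both coordinates. Let $M_m$ be the network induced on $\{0,\dots,m-1\}^2$.

**Lemma 3.** *For $\Delta\ge3$, the map $a_{i,j}\mapsto(j+ri,\ j-r'i)$ identifies $ns(d,w,\Delta)$ with an induced subnetwork of $\mathbb Z^2$. This subnetwork contains an induced copy of $M_m$ whenever $m\le\mu/(\Delta-1)$.*

*Proof.* We have $a_{i,j}\le a_{k,l}$ exactly when $-r(k-i)\le l-j\le r'(k-i)$, because the second index can move monotonically from $j$ to $l$. These two inequalities define the order of the images.

For the copy of $M_m$, take $i=1+u+v$ and $j=1+r(m-1)+r'u-rv$, where $0\le u,v<m$. These indices are in range. Their images are a translate of the points $(\Delta-1)(u,-v)$. ∎

The next two lemmas give the lower bound. Let $m=2^k$ with $k\ge1$, and let $H$ be an SP extension of $M_m$. If $z\parallel z'$, then $z'-z=\pm(u,v)$ with $u,v>0$. Call $(\lfloor\log u\rfloor,\lfloor\log v\rfloor)$ the *type* of this pair. Let $K(z)$ be the set of types of the incomparable pairs containing $z$. There are $k^2$ possible types, but an average activity has only $O(k)$ of them.

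**Lemma 4.** $\sum_z|K(z)|\le16km^2$.

*Proof.* The coordinate sum of a type takes fewer than $2k$ values. Fix one value $h$. It suffices to show that the types $(a,h-a)$ contribute at most $8m^2$.

Write $e_a=(2^a,2^{h-a})$. Call $(z,z')$ an *exact pair* of index $a$ if $z\parallel z'$ and $z'=z+e_a$. We claim that such a pair has the largest index either among exact pairs with first member $z$, or among exact pairs with second member $z'$.

Otherwise there are $i,j>a$ such that $g=z+e_i$ satisfies $g\parallel z$, and $f=z'-e_j$ satisfies $f\parallel z'$. Each of
$$z-f=e_j-e_a,\qquad g-f=e_i+e_j-e_a,\qquad g-z'=e_i-e_a$$
has positive first coordinate and nonpositive second coordinate. Thus $f<z$, $f<g$ and $z'<g$, so $(f,z',z,g)$ form an N in $H$. This proves the claim, and shows that there are at most $2m^2$ exact pairs.

Now fix $z$. Consider the indices $a$ for which some positive vector $v_a$ gives a pair $z\parallel z+v_a$ of type $(a,h-a)$. If $i<a<j$ are three such indices, then
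$$z+v_i<z+e_a<z+v_j.$$
The middle point therefore belongs to $M_m$. It is incomparable with $z$ in $H$, since otherwise transitivity would make $z$ comparable with one of the outer points. So every such index, apart from the least and the greatest, comes from an exact pair $(z,z+e_a)$.

The same argument, with the order reversed, applies to the points $z-v_a$. The exceptional indices contribute at most $4m^2$ in total, and each exact pair contributes at most two. The contribution is thus at most $8m^2$. ∎

**Lemma 5.** *If $m=2^k$ with $k\ge1$, then $\sigma(M_m)\ge m\,2^{-28\sqrt k}$.*

*Proof.* Let $D=\lceil\sqrt k\rceil$, and put $K_s(z)=\{a:(a,a+s)\in K(z)\}$. By Lemma 4, some $s\in\{0,\dots,D-1\}$ satisfies
$$\sum_z|K_s(z)|\le16\sqrt k\,m^2.$$
The lines of slope $2^s$ partition $M_m$ into at most $(2^s+1)m\le2^Dm$ antichains.

For each $a$, choose a residue $\gamma_a$ modulo $3$, independently and uniformly. Keep $z=(x,y)$ if $\lfloor x/2^a\rfloor\equiv\gamma_a\pmod 3$ for every $a\in K_s(z)$. By convexity, the expected number kept is
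$$\sum_z3^{-|K_s(z)|}\ge m^2\,3^{-16\sqrt k}.$$
Fix a choice that keeps at least this many.

Suppose two kept points $z,z'$ on the same line satisfy $z\parallel z'$. Their type is $(a,a+s)$ for some $a\in K_s(z)\cap K_s(z')$. Their first coordinates satisfy $2^a\le|x-x'|<2^{a+1}$, so $\lfloor x/2^a\rfloor$ and $\lfloor x'/2^a\rfloor$ differ by one or two. These cannot both be congruent to $\gamma_a$.

The kept points on each line therefore form a serialised set. One of these sets has size at least $m\,2^{-D}3^{-16\sqrt k}\ge m\,2^{-28\sqrt k}$. ∎

For the upper bound we apply wavefront scheduling [7] recursively, varying the shape of the tiles from one level to the next.

The *$(\alpha,\beta)$-tiling* consists of the tiles $[i\alpha,(i+1)\alpha)\times[j\beta,(j+1)\beta)$ for integers $i,j$. The *diagonal* of such a tile is $i-j$. If $z<z'$ lie in different tiles, then the tile of $z$ has the smaller diagonal.

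Take a sequence of tilings, each refining the previous one, that ends with the $(1,1)$-tiling. It defines an SP extension $H$ of any finite subset of $\mathbb Z^2$. Compose the tiles on each diagonal of the first tiling in parallel, and compose the diagonals in series in increasing order. Then treat the activities inside each tile in the same way, using the remaining tilings.

Let $D\ge1$ be an integer, and let $m_0\ge2^{27D^2}$ be a power of two. Our sequence contains the square tilings of sides $m_h=m_02^{-27Dh}$ for $h=0,\dots,D$, followed by the unit tiling. Between the square tilings of sides $m_h$ and $m_{h+1}$, insert the $(\alpha_j,\beta_j)$-tilings for $j=-D,\dots,D$, where
$$\alpha_j=2^{-j}g_j,\qquad\beta_j=2^jg_j,\qquad g_j=m_h\,2^{-2D-8(j+D+1)}.$$
All sides are powers of two. Each inserted tiling shrinks both sides of the preceding tiling by a factor of at least $128$. Also $\beta_D\ge\alpha_D=m_h2^{-19D-8}\ge m_{h+1}$. So each tiling does refine its predecessor.

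**Lemma 6.** *For this extension, a serialised set $S$ contained in one tile of side $m_0$ has size at most $68\,(0.97)^Dm_0$.*

*Proof.* Since $S$ increases strictly in both coordinates, there is a polygonal curve $\Gamma$ from the lower left to the upper right corner of the tile that is nondecreasing in both coordinates and contains the segment from $z$ to $z+(1,1)$ for every $z\in S$.

The curve meets any tile $Q$ in an arc, possibly empty. Let $u(Q)$ and $v(Q)$ be its horizontal and vertical extents. Call $Q$ *occupied* if it contains a point of $S$. Its *value* is $\sqrt{u(Q)v(Q)}$ if it is occupied, and zero otherwise.

Extents add under subdivision. By the Cauchy–Schwarz inequality, subdivision therefore never increases total value. Let $F_h$ be the total value of the tiles of side $m_h$. An occupied unit tile has value one, so
$$F_0\le m_0,\qquad |S|\le F_D.$$

We claim that if $h<D$ and a tile $Q$ of side $m_h$ has value at least $2^{-D}m_h$, then its subtiles of side $m_{h+1}$ retain at most $0.97$ of that value.

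Both extents of $Q$ are at most $m_h$, so $4^{-D}\le v(Q)/u(Q)\le4^D$. Choose $j\in\{-D,\dots,D\}$ with $1/2\le4^{-j}v(Q)/u(Q)\le2$. Call the $(\alpha_j,\beta_j)$-tiles in $Q$ *cells*, and call the tiles of the preceding tiling in $Q$ *blocks*.

Rescale the axes so that cells are unit squares. This divides every value by $g_j$. Let $U,W$ be the rescaled extents of $Q$, and let $F=\sqrt{UW}$. Then
$$\tfrac12\le W/U\le2,\qquad U+W\le\tfrac3{\sqrt2}F,\qquad F\ge2^{-D}m_h/g_j\ge512.$$
Both sides of a block are at least $128$. The number $b$ of blocks met by $\Gamma$ therefore satisfies
$$b\le(U+W)/128+3\le F/40.$$

Let $(u_i,v_i)$ be the extents of the cells. Put $X=\sum_i|u_i-v_i|$, and let $Y$ be the total value of the cells.

Suppose a block has $\ell\ge2$ occupied cells. They lie on distinct diagonals because $S$ is a chain of $H$, so two of their diagonals differ by at least $\ell-1$. On the closure of a cell, $x-y$ is within $1$ of its diagonal. Hence $x-y$ changes by at least $\ell-3$ between the points where $\Gamma$ enters these two cells. Between these points the curve crosses only cells of this block, and crossing cell $i$ changes $x-y$ by $u_i-v_i$.

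Thus $\ell$ is at most $3$ plus the block's contribution to $X$, and this also holds when $\ell\le1$. Each cell has value at most one, so
$$Y\le X+3b.\tag{1}$$

Next, $(u_i-v_i)^2+(2\sqrt{u_iv_i})^2=(u_i+v_i)^2$. Cauchy–Schwarz gives $|u_i-v_i|+4\sqrt{u_iv_i}\le\sqrt5\,(u_i+v_i)$. Summing over cells,
$$X+4Y\le\sqrt5\,(U+W).\tag{2}$$
By (1) and (2),
$$5Y\le\left(\tfrac{3\sqrt5}{\sqrt2}+\tfrac3{40}\right)F<4.85F.$$
Further subdivision cannot increase the value, so the claim follows.

At most $2m_0/m_h$ tiles of side $m_h$ are occupied. Those not covered by the claim thus have total value at most $2^{1-D}m_0$. Consequently $F_{h+1}\le0.97F_h+2^{1-D}m_0$, and
$$F_D\le\left(0.97^D+\tfrac{200}{3}\,2^{-D}\right)m_0\le68\,(0.97)^Dm_0.\qquad∎$$

*Proof (of Theorem 2).* Let $m$ be the largest power of two not exceeding $\mu/(\Delta-1)$. For large $\mu$, Lemmas 3 and 5 give
$$\sigma(ns(d,w,\Delta))\ge\sigma(M_m)\ge\frac{\mu}{2\Delta}\,2^{-28\sqrt{\log\mu}}.$$

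For the upper bound, put $k=\lfloor\log\mu\rfloor$, $m_0=2^k$ and $D=\lfloor\sqrt{k/27}\rfloor$. Apply the tiling construction to the image of the network in $\mathbb Z^2$.

Since $r\ge1$, the first indices of two incomparable activities of the NS network differ by less than $w$. They also differ by less than $d$. The image of $a_{i,j}$ has $x-y=(\Delta-1)i$, so $x-y$ varies by less than $2(\Delta-1)m_0$ over an antichain. An antichain therefore meets at most $2\Delta$ diagonals of the first tiling.

A chain of $H$ meets at most one tile on each of these diagonals. By Lemma 6 and Proposition 1,
$$\sigma(ns(d,w,\Delta))\le136\,\Delta\,(0.97)^D\mu.$$
For fixed $\Delta$ and large $\mu$, both bounds have the required form. ∎

## 6 Known workloads

Conjecture 2 of [8] asserts that for each network and workload some SP extension has slowdown at most $4/3$. We show that a constant bound does exist, and that it is at least three.

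**Theorem 3.**

1. *For every network $G$ and workload $t$, some SP extension has slowdown at most $301/81<3.72$. For rational durations it can be found in polynomial time.*
2. *For every $\epsilon>0$ there are a network and a workload for which every SP extension has slowdown greater than $3-\epsilon$.*

A family of open intervals is *laminar* if any two members are nested or disjoint. Both parts reduce to the question of how much an interval must shrink to become a member of a fixed laminar family. Such shrinking is a standard device in scheduling [1, 10], and dyadic intervals give a factor of four. Unequal splits do better.

**Lemma 7.** *For each $L>0$ there is a laminar family in $(0,L)$ such that every nonempty open interval $I\subseteq(0,L)$ contains a member of length at least $\frac{81}{301}|I|$.*

*Proof.* Let $p=11/20$ and $q=9/20$. Split $(0,L)$ recursively, giving the left part a fraction $p$ at even depths and $q$ at odd depths. The family consists of all intervals that arise.

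Let $W$ be the smallest member containing $I$, so that the point where $W$ is split lies in $I$. After scaling, and reflecting if necessary, we may assume that $|W|=1$ and that its left part has length $p$.

The descendants of $W$ ending at the split point have lengths $p,p^2,p^2q,\dots$. Those starting there have lengths $q,q^2,pq^2,\dots$. List them alternately as $Z_1,Z_2,\dots$. Their lengths satisfy
$$(z_1,z_2,z_3,z_4)=(p,q,p^2,q^2),\qquad z_{i+4}=pq\,z_i.$$

Let $i$ be least with $Z_i\subseteq I$. If $i\le2$, then $|I|/z_i\le1/q<301/81$. Otherwise $I$ contains neither $Z_{i-2}$ nor $Z_{i-1}$. These lie on opposite sides of the split point, so $|I|<z_{i-2}+z_{i-1}$. The ratio $(z_{i-2}+z_{i-1})/z_i$ takes only the values
$$\frac{400}{121},\qquad\frac{301}{81},\qquad\frac{4040}{1089},\qquad\frac{301}{99},$$
of which $301/81$ is the largest. ∎

For the lower bound, let $B_n$ have an activity $[i,j]$ of duration $j-i$ for all integers $0\le i<j\le n$. Put $[i,j]<[k,l]$ when $j\le k$. The makespan of $B_n$ is $n$. Let $T_n$ be the least makespan of an SP extension of $B_n$, and put $T_0=T_{-1}=0$.

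Fix an SP extension $H$ attaining $T_n$. The unit activities $u_i=[i-1,i]$ form a chain. For an activity $a=[i,j]$, let $l(a)$ be the largest $l$ with $u_l<a$ in $H$, or $0$ if there is none. Let $r(a)$ be the least $r$ with $a<u_{r+1}$ in $H$, or $n$ if there is none. Then $i\le l(a)\le r(a)\le j$. Call the open interval $(l(a),r(a))$ the *window* of $a$.

**Lemma 8.** *The windows form a laminar family, and every activity $a$ satisfies*
$$T_n\ge T_{l(a)-1}+t(a)+T_{n-r(a)-1}.$$

*Proof.* Suppose two windows cross, with $l(a)<l(b)<r(a)<r(b)$. Both have length at least two, so neither $a$ nor $b$ is a unit activity. Put $x=u_{l(b)}$, $y=u_{r(a)}$ and $z=u_{r(a)+1}$. In $H$ we have
$$x<y<z,\quad x<b,\quad a<z,\quad a\parallel x,\quad a\parallel y,\quad b\parallel y,\quad b\parallel z.$$
If $b<a$, then $x<a$, which is false. If $a<b$, then $(x,a,y,b)$ form an N. If $a\parallel b$, then $(x,a,b,z)$ form an N. So no two windows cross.

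In $H$, the activities contained in $[0,l(a)-1]$ precede $a$, and those contained in $[r(a)+1,n]$ follow it. When nonempty, these sets induce SP extensions of copies of $B_{l(a)-1}$ and $B_{n-r(a)-1}$. Joining their critical paths through $a$ gives the inequality. ∎

*Proof (of Theorem 3).* For the first part, let $L=T(G,t)$. Start every activity as early as $G$ allows, and let $I(a)\subseteq(0,L)$ be the open interval during which $a$ runs. Choose $J(a)\subseteq I(a)$ by Lemma 7. Define $H$ by putting $a$ before $b$ when $J(a)$ lies entirely to the left of $J(b)$. This is an extension of $G$.

It is SP by induction. The maximal chosen intervals are composed in series. Within one of them, the activities assigned that whole interval are in parallel with one another and with the network formed by the remaining activities inside it.

The intervals $J(a)$ along a chain of $H$ are disjoint, so the chain has duration at most $\frac{301}{81}L$. Finding $J(a)$ requires descending $O(1+\log(L/t(a)))$ levels of the subdivision, which takes polynomial time for rational input.

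For the second part, observe that $B_{n+m}$ contains $B_n$ and $B_m$ in series, so $T_{n+m}\ge T_n+T_m$. By superadditivity, $T_n/n$ converges to its supremum $\tau$. The first part gives $1\le\tau<4$. It suffices to prove that $\tau\ge3$.

Put $\eta_n=\max_{0\le m\le n}(\tau m-T_m)$, so that $\eta_n=o(n)$. Lemma 8 and $T_n\le\tau n$ give
$$t(a)\le\tau\,\bigl(r(a)-l(a)+2\bigr)+2\eta_n.$$
Fix $0<\delta\le1/600$, take $n$ large, and scale the windows by $1/n$. Rounding the ends of an interval inwards to multiples of $1/n$ costs at most $2/n$. We therefore obtain a finite laminar family with this property:

> (∗) Every open interval $I\subseteq(0,1)$ with $|I|>\tau\delta$ contains a member of length at least $|I|/\tau-\delta$.

In particular, if $|I|\ge1/30$ then $I$ contains a member of length at least $|I|/5$. Choose a member $W\subseteq(1/3,2/3)$ of length at least $1/15$. Then choose members $P$ and $Q$, each of length at least $1/150$, in the left and right halves of $W$.

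Let $P'$ be the largest member containing $P$ and disjoint from $Q$. Let $Q'$ be the largest member containing $Q$ and disjoint from $P$. By laminarity, $P'$ and $Q'$ are disjoint and lie in $W$. By symmetry we may assume that $b=|P'|\le|Q'|$.

Extend $P'$ by $b$ to the left and by $b-\delta$ to the right. This gives an open interval $I\subseteq(0,1)$ of length $3b-\delta>\tau\delta$, which does not contain $Q'$.

Suppose a member $R\subseteq I$ is longer than $b$. It must meet $P'$, and so strictly contains $P'$. By maximality of $P'$, it meets $Q$. Since $R$ is not contained in $Q'$, it contains $Q'$. This is impossible, as $R\subseteq I$.

Property (∗) now gives $b\ge(3b-\delta)/\tau-\delta$. Hence $\tau\ge3-5\delta/b\ge3-750\delta$. Letting $\delta\to0$ completes the proof. ∎

## 7 Conclusions and further work

The cost of SP structure depends sharply on when that structure is chosen. If it is fixed before the durations are known, the worst-case cost for $n$ activities is $\Theta(\sqrt n)$, and randomisation does not change this order. Even a three-point stencil on $m$ points for $m$ time steps has workload-independent slowdown $m^{1-o(1)}$. The tiling of Section 5 makes this $o(m)$, although our constants make the gain of asymptotic interest only.

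If the durations are known, the cost is bounded by a constant. No extension has makespan below $T(G,t)$, so Theorem 3 gives a polynomial-time $301/81$-approximation for MINIMUM SERIES-PARALLELISATION, the problem of finding an SP extension of least makespan for rational durations. This improves its classification in [8] from exp-APX to APX.

Several constants remain open. The bounds of Theorem 1 differ asymptotically by a factor of four, and the constants in the exponent of Theorem 2 do not match. The best bound for known workloads lies in $[3,\,301/81]$. Our lower bound for it is a limiting argument, so it would also be interesting to find the smallest network that violates the $4/3$ bound.
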